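\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\vmu}{{\boldsymbol\mu}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\Kb}{\bar K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}

\title{Optimal Simultaneous Regret Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns combinatorial semi-bandits whose arms are triggered at random (CMAB-T).
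For $m$ arms, at most $K$ of which can be triggered by one action, Wang and Chen proved that one algorithm has both a logarithmic per-arm gap bound and worst-case regret $O(B\sqrt{mKT\ln T})$, where $B$ is a smoothness constant.
We determine, up to universal constants, how far the second bound can be lowered while the first is kept.
If every action can trigger at least $k\ge0$ arms and $T\ge m^3$, the answer is
\[
B\sqrt{KT\Big(m+K\ln^+\min\Big\{T,\frac{K}{k\ln T}\Big\}\Big)}.
\]
An anytime algorithm attains this rate for nonlinear rewards, dependent arms, any number of optimal actions and any approximation oracle, and it also sharpens the gap bound.
The rate is the minimax rate $B\sqrt{mKT}$ whenever actions have comparable sizes.
Our lower bound shows that in general, unlike in classical bandits, the minimax rate and the per-arm gap bound are incompatible.
\end{abstract}

\section{Introduction}

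In a stochastic multi-armed bandit (MAB), a player repeatedly picks one of $m$ arms and sees a random reward from it.
Her regret is the expected reward she loses by not knowing the best arm.
Two kinds of guarantee are standard.
A distribution-dependent bound grows like $\ln T$ and is small when bad choices are clearly bad.
A distribution-independent bound grows roughly like $\sqrt T$ and covers the worst case.
The player does not know which case she is in, so she wants both guarantees from one algorithm.

In a combinatorial bandit with probabilistically triggered arms (CMAB-T)~\cite{CWYW16}, an action reveals a random set of arms.
The reward may be nonlinear, and the offline problem may be solvable only approximately.
Cascading bandits and influence maximization are the standard examples.
Wang and Chen~\cite{WC17} introduced triggering probability modulated (TPM) smoothness for this model.
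Their main theorem bounds the regret of the CUCB algorithm, apart from lower-order terms, by both
\begin{equation}\label{eq:wc}
\sum_{i\in[m]}\frac{576B^2K\ln T}{\dmin^i}
\qquad\text{and}\qquad
O\big(B\sqrt{mKT\ln T}\big).
\end{equation}
Here $\dmin^i$ is the smallest positive gap of an action that can trigger arm $i$.

The second bound is a factor $\sqrt{\ln T}$ above the minimax lower bound.
The usual way to remove such a factor is to shrink the confidence intervals, as MOSS does~\cite{AB09}.
But already in MAB, MOSS loses the first bound~\cite{Lat15}.
We therefore ask for the smallest worst-case regret of an algorithm that keeps the first bound in~\eqref{eq:wc}, up to a universal factor, in every environment.

We answer this question with matching bounds.
Theorem~\ref{thm:upper} gives an algorithm that keeps the first bound and has worst-case regret $O(B\sqrt{mKT}+BK\sqrt{T\ln T})$ on every instance covered by~\cite{WC17}.
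If each action can trigger at least $k\ge1$ arms, the remaining $\ln T$ drops to $\ln^+(K/(k\ln T))$.
The gap bound itself improves to a covering quantity $\Gamma$, which can be smaller by a factor polynomial in $m$.
Theorem~\ref{thm:lower} shows that the worst-case rate is optimal for every $m$, $K$ and $k$.

The algorithm chooses between a CUCB action and a MOSS action by estimating the regret of its own earlier CUCB rounds.
For this it needs the constants $B$ and $K$ and values of the reward function.
These are part of the known problem instance, although CUCB does not use them.
The main text explains the ideas, and the supplementary material contains complete proofs.

\paragraph{Related Work.}
For MAB, Lattimore~\cite{Lat15,Lat18} gave algorithms that are minimax optimal and never worse than UCB by more than a constant factor.
KL-UCB-switch~\cite{GHMS18} moves each arm from a UCB-type index to the MOSS index according to its pull count, and is minimax and asymptotically optimal.
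Switching between two strategies by a test on past performance is also used in~\cite{BS12,REGK14} to handle both easy and adversarial data.

For linear semi-bandits, Kveton et al.~\cite{KWAS15} proved the analogue of~\eqref{eq:wc} and an $\Omega(\sqrt{mKT})$ lower bound.
Upper bounds free of $\ln T$ appear in~\cite{ZLW19,YWLL25}.
For CMAB-T, Perrault et al.~\cite{PHWV20} replaced $K$ by an expected number of triggered arms in influence maximization.
Liu et al.~\cite{Liu22} reduced the dependence on $K$ under a variance-modulated smoothness condition, and Liu et al.~\cite{Liu23} simplified the treatment of triggering probabilities.
Section~\ref{sec:compare} compares our results with the closest of these.

\section{General Framework}

We use the model of~\cite{WC17}.
There are $m$ arms, whose outcome vector $X\in[0,1]^m$ has an unknown law $D$ with mean $\vmu$.
The coordinates may be dependent.
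In round $t$ the player picks $S_t$ from a possibly infinite action set $\mathcal S$, and a fresh $X^{(t)}\sim D$ is drawn.
A set $\tau_t\subseteq[m]$ is then drawn from a law that depends only on $S_t$ and $X^{(t)}$.
The player observes $X^{(t)}_i$ for $i\in\tau_t$ and earns a nonnegative reward with mean $r_{S_t}(\vmu)$.
The functions $r_S$ are known.
As in~\cite{WC17}, triggering does not bias an arm: $\E[X_i\mid i\in\tau]=\mu_i$ under every action.

Let $\opt_{\vv}=\sup_Sr_S(\vv)$, assumed finite.
Each call of an \emph{$(\alpha,\beta)$-approximation oracle} on $\vv\in[0,1]^m$ returns, with probability at least $\beta>0$ given the past, an action with $r_S(\vv)\ge\alpha\,\opt_{\vv}$.
We bound
\[
\Reg(T)=T\alpha\,\opt_{\vmu}-\E\sum_{t=1}^Tr_{S_t}(\vmu).
\]
The regret in~\cite{WC17} has $\alpha\beta$ in place of $\alpha$, so it is at most $\Reg(T)$.

Write $p_i^S$ for the probability that $S$ triggers $i$ under $D$, and let $\tilde S=\{i:p_i^S>0\}$.
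The player is given numbers $0<\Kb\le K\le m$ such that
\begin{equation}\label{eq:sizes}
|\tilde S|\le K\quad\text{and}\quad\sum_ip_i^S\le\Kb\qquad\text{for all }S\in\mathcal S.
\end{equation}
The choice $\Kb=K$ is always valid.
We write $\ln^+x=\ln\max\{1,x\}$ and $x_+=\max\{0,x\}$.
The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\section{Conditions on the Reward}

We impose the two conditions of~\cite{WC17}.
They are stated on the whole cube because the algorithm, like CUCB, passes arbitrary vectors to the oracle.

\begin{condition}[Monotonicity]\label{cond:mono}
If $\vv\le\vv'$ coordinatewise in $[0,1]^m$, then $r_S(\vv)\le r_S(\vv')$ for all $S$.
\end{condition}

\begin{condition}[1-Norm TPM Bounded Smoothness]\label{cond:tpm}
For all $S$ and all $\vv\in[0,1]^m$,
\[
|r_S(\vv)-r_S(\vmu)|\le B\sum_ip_i^S|v_i-\mu_i|.
\]
\end{condition}

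\section{Audited CUCB Algorithm and Its Regret Bounds}

The algorithm has one parameter $k\in[0,K]$, intended as a lower bound on $|\tilde S|$.
The value $k=0$ is valid for every instance.
For $t\ge2$ put
\begin{equation}\label{eq:theta}
\Lambda_t=\ln^+\min\Big\{\frac{\Kb t}{K},\ \frac{K}{k\ln t}\Big\},
\qquad
\theta_t=13B\sqrt{\Kb t\,(m+K\Lambda_t)},
\end{equation}
where the second entry of the minimum is infinite if $k=0$.

For $H=2,4,8,\dots$, \emph{epoch $H$} is the set of rounds $I_H=\{H/2,\dots,H-1\}$.
Let $N_{i,t}$ be the number of observations of arm $i$ in all rounds before $t$, and let $\hat\mu_{i,t}$ be their average.
For $t\in I_H$, with $\nu_H=\Kb H/m$, define a UCB index and a MOSS index by
\begin{equation}\label{eq:index}
u_{i,t}=\min\Big\{1,\ \hat\mu_{i,t}+2\sqrt{\tfrac{\ln H}{N_{i,t}}}\Big\},
\qquad
v_{i,t}=\min\Big\{1,\ \hat\mu_{i,t}+2\sqrt{\tfrac{\ln^+(\nu_H/N_{i,t})}{N_{i,t}}}\Big\}.
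\end{equation}
If $N_{i,t}=0$, set $\hat\mu_{i,t}=u_{i,t}=v_{i,t}=1$.
Since $\nu_H\le H$, we have $\vv_t\le\vu_t$.

\begin{algorithm}[t]
\caption{Audited CUCB}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m,B,K,\Kb,k$ and the oracle
\FOR{$H=2,4,8,\dots$}
\STATE $U\leftarrow\emptyset$ \COMMENT{the UCB rounds of this epoch}
\FOR{$t\in I_H$}
\STATE Compute $\hat\vmu_t,\vu_t,\vv_t$, and let $S'_t\leftarrow\textsf{Solve}(\vv_t)$
\STATE Compute an estimate $\hat A_t$ of $A_t=\sum_{s\in U}\big(r_{S'_t}(\vv_t)-r_{S_s}(\hat\vmu_t)\big)$ \COMMENT{the audit}
\IF{$\hat A_t>3\theta_H$}
\STATE Play $S_t=S'_t$ \COMMENT{a MOSS round}
\ELSE
\STATE Play $S_t=\textsf{Solve}(\vu_t)$ and add $t$ to $U$ \COMMENT{a UCB round}
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses two offline computations.
$\textsf{Solve}(\vv)$ must return an action with $r_S(\vv)\ge\alpha\,\opt_{\vv}$, and the estimate must satisfy $|\hat A_t-A_t|\le\theta_H$.
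In epoch $H$, each computation may fail with probability at most $H^{-3}$ given the past.
Both are available in our model.
We can take $\hat A_t=A_t$, and let $\textsf{Solve}(\vv)$ return the best at $\vv$ of $\lceil3\beta^{-1}\ln H\rceil$ oracle answers.

\begin{definition}[Gaps]
Let $\Delta_S=(\alpha\,\opt_{\vmu}-r_S(\vmu))_+$ and $\dmax=\sup_S\Delta_S$.
With $\inf\emptyset=\infty$, let
\[
\dmin=\inf\{\Delta_S:\Delta_S>0\},\qquad
\dmin^i=\inf\{\Delta_S:\Delta_S>0,\ p_i^S>0\},
\]
\[
\Gamma=\inf\Big\{\sum_ig_i\ :\ g\in(0,\infty)^m,\quad\sum_i\frac{p_i^S}{g_i}\le\Delta_S\ \text{ whenever }\Delta_S>0\Big\}.
\]
\end{definition}

The gaps are those of~\cite{WC17}, except that our $\dmin$ and $\dmax$ also count actions that trigger nothing.
When $k=0$ we read $k/\dmin$ as $0$.

\begin{theorem}\label{thm:upper}
Assume Conditions~\ref{cond:mono} and~\ref{cond:tpm} and the bounds~\eqref{eq:sizes}.
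For every $k\in[0,K]$, Algorithm~\ref{alg} satisfies the following for all $T\ge2$.

(1) Distribution-dependent bound:
\begin{equation}\label{eq:dep}
\Reg(T)\le C\Big(B^2\Big(\Gamma+\frac{k\Kb}{\dmin}\Big)\ln T+BK+\sqrt m\,\dmax\Big).
\end{equation}
In particular, if every action with a positive gap has $|\tilde S|\ge k$, then
\begin{equation}\label{eq:deparm}
\Reg(T)\le C\Big(\sum_{i\in[m]}\frac{B^2\Kb\ln T}{\dmin^i}+BK+\sqrt m\,\dmax\Big).
\end{equation}
Moreover, $\limsup_{T\to\infty}\Reg(T)/\ln T\le432B^2\Gamma$ whenever $\dmin>0$.

(2) Distribution-independent bound:
\begin{equation}\label{eq:ind}
\Reg(T)\le CB\sqrt{\Kb T\,(m+K\Lambda_T)}+\dmax.
\end{equation}
The term $\dmax$ in~\eqref{eq:ind} is absent if the offline computations never fail.
\end{theorem}

The main term of~\eqref{eq:ind} is the minimax rate $B\sqrt{m\Kb T}$ whenever $K\Lambda_T=O(m)$.
So the minimax rate and~\eqref{eq:deparm} hold together in each of these cases:
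\begin{itemize}
\item every action can trigger $\Omega(K)$ arms;
\item every action can trigger some arm, and $m\ge K\ln K$;
\item $m\ge K\ln T$.
\end{itemize}
Taking $k=K$ gives the minimax rate on every instance, at the cost of the term $K\Kb/\dmin$ in~\eqref{eq:dep}.
We have not optimized $C$.

\subsection{Main Ideas of the Analysis}

An action that is optimistic, meaning $r_{S_t}(\vu_t)\ge\alpha\,\opt_{\vmu}$, has a gap no larger than its confidence width.
Optimistic rounds before $H$ therefore cost at most $G_H=O(B^2\Gamma\ln H)$ in total, however they are interleaved with other rounds.
UCB rounds are optimistic with high probability.
MOSS rounds need not be, and this is how MOSS loses the gap bound.

One could try to run CUCB until its accumulated confidence width reaches $\theta_H$, and then switch.
But actions with zero gap accumulate width without causing regret, and there may be many of them, especially when $\alpha<1$.
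The audit measures reward instead of width.
It asks how much more the MOSS action promises than the earlier UCB rounds delivered.

If the answer is small, those rounds had regret $O(\theta_H)$, up to the usual MOSS error.
This gives the worst-case bound.
If the answer is large and $G_H\le\theta_H$, then the promise exceeds the average UCB round by more than that round's regret.
So the MOSS action is optimistic, even if the MOSS indices underestimate every optimal action.
Finally, if $G_H>\theta_H$, the worst-case bound already implies the gap bound.
The algorithm never needs to know $G_H$.

The threshold $\theta_H$ must exceed the error of the audit.
Adding up per-arm confidence intervals at failure probability $e^{-x}$ gives an error of order at least $B\sqrt{m\Kb Hx}$, which gains nothing over CUCB.
Lemma~\ref{lem:audit} gives $O(B\sqrt{\Kb H(m+Kx)})$ for dependent arms and adaptive actions.
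The confidence level multiplies $K$ instead of $m$, and this determines the shape of~\eqref{eq:ind}.

\subsection{Applications to Cascading Bandits and Influence Maximization}

By Lemmas~1 and~2 of~\cite{WC17}, Condition~\ref{cond:tpm} holds with $B=1$ for conjunctive and disjunctive cascading bandits.
It holds with $B=\tilde C$ for influence maximization on a graph $(V,E)$, where $\tilde C$ is the largest number of nodes reachable from one node.
Both problems are monotone.

For cascades of length $K$ with means in $(0,1)$, we may take $k=K$.
The regret is then $O(\sqrt{mKT})$ and satisfies~\eqref{eq:deparm}, for any family of feasible lists.
The same holds for linear semi-bandits with actions of size $K$ and dependent arms.

For influence maximization on a strongly connected graph with positive edge probabilities and nonempty seed sets, we may take $k=K=|E|$.
This gives $O(\tilde C\sqrt{|E|\Kb T})$ together with~\eqref{eq:deparm}.
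Exact spreads are not needed.
The simulation-based greedy algorithm~\cite{KKT03} serves as $\textsf{Solve}$.
Each term of $A_t$ is a difference of means of $[0,|V|]$-valued variables that can be simulated, so polynomially many simulations give $\hat A_t$ by Hoeffding's inequality.

\subsection{Discussion and Comparisons}\label{sec:compare}

\paragraph{Comparison with~\cite{WC17}.}
With $k=0$ and $\Kb=K$, Theorem~\ref{thm:upper} applies under the same conditions as~\eqref{eq:wc}.
It replaces $m\ln T$ by $m+K\ln T$ under the square root.
The coefficient $\Gamma$ never exceeds $K\sum_i1/\dmin^i$, and it can be far smaller.
Suppose action $j\in[m]$ triggers arm $j$ surely and each other arm with probability $\eta>0$.
Then $K\sum_i1/\dmin^i=m^2/\dmin$, while $\Gamma\to\sum_{j:\Delta_j>0}1/\Delta_j$ as $\eta\to0$ with the gaps fixed.
The cost is computational: a direct audit uses $O(t)$ reward evaluations in round $t$.

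\paragraph{Comparison with~\cite{ZLW19} on linear semi-bandits.}
Zimmert, Luo and Wei obtain $O(\sqrt{mKT})$ regret, even against an adversary.
With a unique optimal action they also obtain $O(C_{\rm sto}\ln T+K^2/\dmin)$.
They need linear rewards, deterministic triggering and convex optimization over the hull of the actions.
Our $\Gamma$ is a triggered counterpart of $C_{\rm sto}$; theirs can be smaller because it omits the arms of the optimal action.
Their additive term is not controlled by the per-arm bound.
Theorem~\ref{thm:lower} shows that every algorithm with worst-case regret $O(\sqrt{mKT})$ must exceed the per-arm bound on some instances.

\paragraph{Comparison with~\cite{YWLL25} on combinatorial MOSS.}
For choosing $K\le m/2$ of $m$ arms, Ye et al.\ prove $O(\ln K\sqrt{mKT})$.
Under cascading feedback their bound has a further factor $1/p^*$, where $p^*$ is the least probability of observing a whole list.
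Our MOSS index has the same form as theirs.
Our bound has neither factor, and it comes with the gap bound.

\paragraph{Comparison with~\cite{Liu22,VSSS22} on variance-aware algorithms.}
These works use structure beyond Conditions~\ref{cond:mono} and~\ref{cond:tpm}.
For cascading bandits and influence maximization, that structure gives a better dependence on $K$ than any general TPM bound can.
Our optimality statement concerns the general class, and does not supersede those results.

\section{Lower Bound for Algorithms That Keep the Gap Bound}

For $A\ge1$, say that an algorithm \emph{keeps the gap bound with factor $A$} at horizon $T$ if, in every environment of the instance,
\begin{equation}\label{eq:keep}
\Reg(T)\le A\Big(\sum_i\frac{B^2\Kb\ln T}{\dmin^i}+\dmax\sum_i\Big(1+\ln^+\frac{B\Kb}{\dmin^i}\Big)+Bm\Big).
\end{equation}
For $\Kb=K$, the full distribution-dependent bound of~\cite[Theorem~1]{WC17}, including its lower-order terms, implies~\eqref{eq:keep} with $A=576$.
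Our bound~\eqref{eq:deparm} implies it with a universal $A$.

\begin{theorem}\label{thm:lower}
Let $0\le k\le K\le m$ be integers, $0<\Kb\le K$ and $B>0$.
There is an instance with affine rewards and $\alpha=\beta=1$ that satisfies Conditions~\ref{cond:mono} and~\ref{cond:tpm}, the bounds~\eqref{eq:sizes}, and $|\tilde S|\ge k$ for all $S$, with the following property.
Suppose $T\ge2$, $\Kb T/K\ge m^3$, and an algorithm keeps the gap bound with factor $A$ at horizon $T$.
Then in some environment
\[
\Reg(T)\ge\frac{c}{\sqrt{1+\ln A}}\;B\sqrt{\Kb T\,(m+K\Lambda_T)}.
\]
\end{theorem}

The algorithm may know $T$ and use unlimited computation.
Thus~\eqref{eq:ind} is optimal in $B,m,K,\Kb,k$ and $T$ among algorithms that keep the gap bound.

For example, take $m=K=\Kb$ large, $k=1$ and $T=m^3$.
Then $\Lambda_T=\Theta(\ln T)$, so the factor $\sqrt{\ln T}$ in~\eqref{eq:wc} is necessary there.
The obstruction is a small action competing with a large one.
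When the small action is slightly worse, the gap bound charges only its few arms, so the algorithm must almost never settle on it.
When the small action is slightly better, that caution is expensive.

\section{Conclusion and Future Work}

We have found the best worst-case regret that is compatible with the per-arm gap bound in CMAB-T.
Three questions remain.
Can the rate be attained from oracle answers alone, without reward values?
Can~\eqref{eq:ind} be attained with the true expected number of triggered arms when no bound $\Kb<K$ is supplied?
Does a variance-aware audit give a similar result under the condition of~\cite{Liu22}?

\begin{thebibliography}{99}\small
\bibitem{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{BS12} S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
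\bibitem{CWYW16} W. Chen, Y. Wang, Y. Yuan and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.
\bibitem{REGK14} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
\bibitem{GHMS18} A. Garivier, H. Hadiji, P. M\'enard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. arXiv:1805.05071.
\bibitem{GMS16} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. arXiv:1602.07182.
\bibitem{KKT03} D. Kempe, J. Kleinberg and \'E. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
\bibitem{KWAS15} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
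\bibitem{Lat15} T. Lattimore. Optimally confident UCB: improved regret for finite-armed bandits. arXiv:1507.07880.
\bibitem{Lat18} T. Lattimore. Refining the confidence level for optimistic bandit strategies. JMLR 19(20), 2018.
\bibitem{Liu22} X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.
\bibitem{Liu23} X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.
\bibitem{PHWV20} P. Perrault, J. Healey, Z. Wen and M. Valko. Budgeted online influence maximization. ICML, 2020.
\bibitem{VSSS22} D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
\bibitem{WC17} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NIPS, 2017. arXiv:1703.01610.
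\bibitem{YWLL25} Z. Ye, R. Wang, X. Liu and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.
\bibitem{ZLW19} J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Regret Analysis (Proof of Theorem~\ref{thm:upper})}

\subsection{Basic Tools}

Sums over $H$ run over $2,4,8,\dots$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable.
Let $\E_t$ be expectation given everything up to and including the choice of $S_t$.
Let $U_t$ be the set $U$ at the start of round $t$.
Define
\[
\delta_t=\alpha\,\opt_{\vmu}-r_{S_t}(\vmu),\qquad
P_{i,t}=\sum_{s<t}p_i^{S_s},\qquad
Z_{i,t}=\sum_{s<t}\I\{i\in\tau_s\}(X_i^{(s)}-\mu_i).
\]
Then $\Reg(T)=\E\sum_{t\le T}\delta_t$, $\Delta_{S_t}=(\delta_t)_+$ and $Z_{i,t}=N_{i,t}(\hat\mu_{i,t}-\mu_i)$.
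Put $\gamma_H=B\sqrt{m\Kb/H}$, and note that $B\Kb\le H\gamma_H\le\theta_H$.

\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
\end{fact}

\begin{lemma}\label{lem:hoeff}
For every arm $i$, all $n,b>0$ and either choice of sign,
\[
\Pr\{\exists t:\ N_{i,t}\le n,\ \pm Z_{i,t}\ge b\}\le e^{-2b^2/n}.
\]
\end{lemma}
\begin{proof}
Given the past, $S_t$ and the event $i\in\tau_t$, the variable $X_i^{(t)}\in[0,1]$ has mean $\mu_i$.
By Hoeffding's lemma, $\exp(\pm\lambda Z_{i,t}-\lambda^2N_{i,t}/8)$ is a supermartingale.
Apply Fact~\ref{fact:ville} with $\lambda=4b/n$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $T\ge2$, $\sum_{H\le2T}\theta_H\le C\theta_T$.
\end{lemma}
\begin{proof}
Let $2\le H\le2T$.
If $H\le T$, then $\ln T/\ln H\le1+\log_2(T/H)\le2T/H$.
If $H>T$, then $\ln T/\ln H\le1\le2T/H$.
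Also $H/T\le2\le4T/H$.
So each entry of the minimum in~\eqref{eq:theta} at $H$ is at most $4T/H$ times the same entry at $T$, and $\Lambda_H\le\Lambda_T+\ln(4T/H)$.
As $K\le m$, this gives
\[
\theta_H\le\theta_T\sqrt{(H/T)(1+\ln(4T/H))}.
\]
These factors have a bounded sum over dyadic $H\le2T$.
\end{proof}

\subsection{Accuracy of the Audit}

Let $Q_H=\max_{t\in I_H}\sum_iP_{i,t}|\hat\mu_{i,t}-\mu_i|$.
By Condition~\ref{cond:tpm}, in every run and for every $t\in I_H$,
\begin{equation}\label{eq:auditerr}
\Big|\sum_{s\in U_t}\big(r_{S_s}(\hat\vmu_t)-r_{S_s}(\vmu)\big)\Big|\le BQ_H.
\end{equation}
We bound $Q_H$ by the standard device of smoothing a norm.

\begin{lemma}\label{lem:audit}
For every $x>0$,
\[
\Pr\Big\{Q_H>7\sqrt{\Kb H(m+Kx)}\Big\}\le e^{-x}.
\]
Consequently $\E[BQ_H]\le\theta_H$ and $\Pr\{BQ_H>\theta_H\}\le e^{-2(\Lambda_H+m/K)}$.
\end{lemma}
\begin{proof}
Always $Q_H\le\Kb H$, so we may assume $Kx\le\Kb H$.
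Let $Y_t\in\mathbb R^{2m}$ have coordinates $Z_{i,t}$ and $N_{i,t}-P_{i,t}$ for $i\in[m]$.
Since $|\hat\mu_{i,t}-\mu_i|\le1$,
\[
P_{i,t}|\hat\mu_{i,t}-\mu_i|\le|Z_{i,t}|+|N_{i,t}-P_{i,t}|.
\]
Hence $Q_H\le\max_{t\le H}\|Y_t\|_1$.

The increments $d_t=Y_{t+1}-Y_t$ satisfy $\E_td_t=0$, $\|d_t\|_\infty\le1$ and $\|d_t\|_1\le2|\tau_t|+\Kb$.
Thus $\|d_t\|_1\le3K$ and $\E_t\|d_t\|_2^2\le\E_t\|d_t\|_1\le3\Kb$.

Put $a=\sqrt{\Kb H/m}$ and $F(y)=\sum_{j=1}^{2m}\sqrt{a^2+y_j^2}$.
Then $F(y)\ge\|y\|_1$, $F$ is $1$-Lipschitz for $\|\cdot\|_1$, and its Hessian is diagonal with entries at most $1/a$.
So $f_t=F(Y_{t+1})-F(Y_t)$ satisfies
\[
|f_t|\le3K,\qquad\E_tf_t\le\frac{3\Kb}{2a},\qquad\E_tf_t^2\le9K\Kb.
\]
For $0<\lambda\le1/(3K)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
\[
\E_te^{\lambda f_t}\le\exp\Big(\frac{3\lambda\Kb}{2a}+9\lambda^2K\Kb\Big).
\]
By Fact~\ref{fact:ville}, with probability at least $1-e^{-x}$, every $t\le H$ has
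\[
F(Y_t)\le2ma+\frac{3\Kb H}{2a}+9\lambda K\Kb H+\frac x\lambda.
\]
Take $\lambda=\frac13\sqrt{x/(K\Kb H)}$, which is at most $1/(3K)$.
The right side becomes
\[
\tfrac72\sqrt{m\Kb H}+6\sqrt{K\Kb Hx}\le7\sqrt{\Kb H(m+Kx)},
\]
by Cauchy--Schwarz. This proves the tail bound.

Integrating it gives $\E Q_H^2\le49\Kb H(m+K)\le98m\Kb H$, so $\E[BQ_H]\le\theta_H$.
For the last claim take $x=2(\Lambda_H+m/K)$ and use $7\sqrt3<13$.
\end{proof}

\subsection{Errors of the MOSS Index}

Define the underestimation and overestimation errors of epoch $H$ by
\[
\zeta_H=\max_{t\in I_H}(\opt_{\vmu}-\opt_{\vv_t})_+,\qquad
O_H=B\sum_{t\in I_H}\sum_ip_i^{S_t}(v_{i,t}-\mu_i)_+.
\]
The next two lemmas adapt the analysis of MOSS~\cite{AB09}.
They hold however the actions are chosen.
In both proofs $\nu=\nu_H$.

\begin{lemma}\label{lem:under}
$\|\zeta_H\|_{L^6}\le C\gamma_H$.
\end{lemma}
\begin{proof}
Let $\xi_i=\max_{t\in I_H}(\mu_i-v_{i,t})_+$ and $y>0$.
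If $\xi_i\ge y$, then some $t$ has $n=N_{i,t}\ge1$ and $-Z_{i,t}\ge ny+2\sqrt{n\ln^+(\nu/n)}$.
For $2^j\le n<2^{j+1}$, the right side is at least $2^jy+2\sqrt{2^j\ln^+(\nu/2^{j+1})}$.
By Lemma~\ref{lem:hoeff},
\begin{align*}
\Pr\{\xi_i\ge y\}
&\le\sum_{j\ge0}\exp\big(-2^jy^2-4\ln^+(\nu/2^{j+1})\big)\\
&\le\frac{16}{(\nu y^2)^4}\sum_{j\ge0}(2^jy^2)^4e^{-2^jy^2}
\le\frac{C}{(\nu y^2)^4}.
\end{align*}
Hence $\|\xi_i\|_{L^6}\le C/\sqrt\nu$.

Fix an action $S$.
Applying Conditions~\ref{cond:mono} and~\ref{cond:tpm} to the coordinatewise minimum of $\vv_t$ and $\vmu$ gives $r_S(\vv_t)\ge r_S(\vmu)-B\sum_ip_i^S\xi_i$.
By Minkowski's inequality,
\[
\|\zeta_H\|_{L^6}\le\opt_{\vmu}-r_S(\vmu)+CB\Kb/\sqrt\nu.
\]
Take the infimum over $S$ and note that $B\Kb/\sqrt\nu=\gamma_H$.
\end{proof}

\begin{lemma}\label{lem:over}
$\E O_H\le8B\sqrt{m\Kb H}$.
\end{lemma}
\begin{proof}
As in~\cite{Liu23}, we use $p_i^{S_t}=\E_t\I\{i\in\tau_t\}$ to write
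\[
\E O_H=B\,\E\sum_{t\in I_H}\sum_{i\in\tau_t}(v_{i,t}-\mu_i)_+.
\]
The expected number of terms is at most $\Kb H$.
For each pair $(i,n)$, at most one term has $N_{i,t}=n$.
The terms with $n=0$ contribute at most $\min\{m,\Kb H\}\le\sqrt{m\Kb H}$ in expectation.

Let $\eps=1/\sqrt\nu$.
A term with $n\ge1$ is at most
\[
\eps+2\sqrt{\ln^+(\nu/n)/n}+(\hat\mu_{i,t}-\mu_i-\eps)_+.
\]
The first parts contribute at most $\eps\Kb H$ in expectation.
The second parts contribute at most
\[
2m\int_0^\nu\sqrt{\ln(\nu/y)/y}\,dy=2m\sqrt{2\pi\nu}.
\]
By Lemma~\ref{lem:hoeff}, the third parts contribute in expectation at most
\[
m\sum_{n\ge1}\int_\eps^\infty e^{-2ny^2}dy\le m\int_\eps^\infty\frac{dy}{2y^2}=\frac{m\sqrt\nu}2.
\]
Since $\eps\Kb H=m\sqrt\nu=\sqrt{m\Kb H}$ and $\frac52+2\sqrt{2\pi}<8$, the lemma follows.
\end{proof}

\subsection{The Distribution-Independent Bound}

Let $\mathcal C_H$ be the event that no offline computation fails in epoch $H$.
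There are at most $3H/2$ computations, so $\Pr\{\lnot\mathcal C_H\}\le2H^{-2}$.
On $\mathcal C_H$, a MOSS round has $A_t>2\theta_H$ and a UCB round has $A_t\le4\theta_H$.
Also on $\mathcal C_H$, every $t\in I_H$ has
\begin{equation}\label{eq:promise}
r_{S'_t}(\vv_t)\ge\alpha\,\opt_{\vv_t}\ge\alpha\,\opt_{\vmu}-\zeta_H.
\end{equation}

\begin{lemma}\label{lem:epoch}
For all $H$ and $T$,
\[
\E\sum_{t\in I_H,\,t\le T}\delta_t\le C\theta_H+\frac{\dmax}H.
\]
\end{lemma}
\begin{proof}
The event $\lnot\mathcal C_H$ contributes at most $(H/2)\dmax\cdot2H^{-2}=\dmax/H$.
Now assume $\mathcal C_H$.
In a MOSS round, \eqref{eq:promise} and Conditions~\ref{cond:mono} and~\ref{cond:tpm} give
\[
\delta_t\le\zeta_H+r_{S_t}(\vv_t)-r_{S_t}(\vmu)\le\zeta_H+B\sum_ip_i^{S_t}(v_{i,t}-\mu_i)_+.
\]

Next let $t$ be the last UCB round of the epoch with $t\le T$, if there is one.
The earlier UCB rounds of the epoch form $U_t$.
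By~\eqref{eq:promise} and~\eqref{eq:auditerr},
\[
\sum_{s\in U_t}\delta_s\le|U_t|\zeta_H+A_t+BQ_H\le|U_t|\zeta_H+4\theta_H+BQ_H.
\]
For round $t$ itself, Condition~\ref{cond:tpm} gives $|r_S(\vu_t)-r_S(\vmu)|\le B\Kb$ for all $S$.
Hence
\[
r_{S_t}(\vmu)\ge\alpha\,\opt_{\vu_t}-B\Kb\ge\alpha\,\opt_{\vmu}-2B\Kb.
\]

So on $\mathcal C_H$ the sum in the lemma is at most
\[
H\zeta_H+O_H+4\theta_H+BQ_H+2B\Kb.
\]
This quantity is nonnegative, and its expectation is at most $C\theta_H$ by Lemmas~\ref{lem:audit}--\ref{lem:over}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
Only epochs $H\le2T$ contain a round $t\le T$.
Sum Lemma~\ref{lem:epoch} over them, using Lemma~\ref{lem:sum} and $\sum_H1/H=1$.
The term $\dmax$ comes only from the events $\lnot\mathcal C_H$.
\end{proof}

\subsection{The Distribution-Dependent Bound}

We may assume that some action has a positive gap and that the right side of~\eqref{eq:dep} is finite.

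\begin{definition}
The \emph{width} of round $t\in I_H$ is
\[
W_t=B\sum_{i\in\tilde S_t}p_i^{S_t}\sqrt{\frac{27\ln H}{P_{i,t+1}}}.
\]
The round is \emph{covered} if $\Delta_{S_t}\le2W_t$.
For $h\ge2$ let $G_h=432B^2\Gamma\ln h$.
\end{definition}

The next lemma is a self-bounding argument in the spirit of~\cite{WC17,ZLW19}.

\begin{lemma}\label{lem:covered}
In every run and for every $H$, the gaps of the covered rounds $t<H$ sum to at most $G_H$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the set of these rounds that have a positive gap.
Put $R=\sum_{t\in\mathcal T}\Delta_{S_t}$ and $x_i=\sum_{t\in\mathcal T}p_i^{S_t}$.
Since $P_{i,t+1}\ge\sum_{s\in\mathcal T,\,s\le t}p_i^{S_s}$,
\[
\sum_{t\in\mathcal T:\,i\in\tilde S_t}\frac{p_i^{S_t}}{\sqrt{P_{i,t+1}}}\le\int_0^{x_i}\frac{dy}{\sqrt y}=2\sqrt{x_i}.
\]
Thus $R\le4B\sqrt{27\ln H}\sum_i\sqrt{x_i}$.
Let $g$ be feasible in the definition of $\Gamma$.
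Then $\sum_ix_i/g_i\le R$, so $(\sum_i\sqrt{x_i})^2\le R\sum_ig_i$ by Cauchy--Schwarz.
It follows that $R\le432B^2\ln H\sum_ig_i$.
Take the infimum over $g$.
\end{proof}

\begin{definition}
Epoch $H$ is \emph{nice} if $\mathcal C_H$ holds and, for all $i\in[m]$ and $t\in I_H$,
\[
|Z_{i,t}|\le\sqrt{\tfrac32N_{i,t}\ln H}
\qquad\text{and}\qquad
P_{i,t}\le2N_{i,t}+4\ln H.
\]
\end{definition}

\begin{lemma}\label{lem:nice}
Epoch $H$ is nice with probability at least $1-5mH^{-2}$.
In a nice epoch, every UCB round is covered, and every round satisfies
\begin{equation}\label{eq:width}
r_{S_t}(\vv_t)\le r_{S_t}(\vu_t)\le r_{S_t}(\vmu)+W_t.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hoeff} to each arm, each sign and each $1\le n\le H$.
The bound on $|Z_{i,t}|$ then fails with probability at most $2mH^{-2}$.
Next,
\[
\E_te^{-\I\{i\in\tau_t\}}=1-(1-e^{-1})p_i^{S_t}\le e^{-p_i^{S_t}/2},
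\]
so $\exp(P_{i,t}/2-N_{i,t})$ is a supermartingale.
By Fact~\ref{fact:ville}, the bound on $P_{i,t}$ fails with probability at most $mH^{-2}$.
Adding $\Pr\{\lnot\mathcal C_H\}\le2H^{-2}$ proves the first claim.

In a nice epoch, $w=u_{i,t}-\mu_i$ lies in $[0,1]$, and
\[
w^2N_{i,t}\le(2+\sqrt{3/2})^2\ln H\le10.5\ln H.
\]
Since $P_{i,t+1}\le2N_{i,t}+4\ln H+1$ and $1\le2\ln H$, we get $w^2P_{i,t+1}\le27\ln H$.
Now~\eqref{eq:width} follows from $\vv_t\le\vu_t$ and Conditions~\ref{cond:mono} and~\ref{cond:tpm}.
In a UCB round, $r_{S_t}(\vu_t)\ge\alpha\,\opt_{\vu_t}\ge\alpha\,\opt_{\vmu}$ because $\vu_t\ge\vmu$.
So $\Delta_{S_t}\le W_t$.
\end{proof}

Call epoch $H$ \emph{hard} if $G_H>\theta_H$ and \emph{easy} otherwise.
This classification is deterministic.
The next lemma is the key property of the audit.

\begin{lemma}\label{lem:key}
Suppose epoch $H$ is easy and nice, and round $t\in I_H$ is not covered.
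Then $\dmin\le\Delta_{S_t}\le2\zeta_H$ and $BQ_H>\theta_H$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nice}, $t$ is a MOSS round.
Since it is not covered, $\delta_t=\Delta_{S_t}>2W_t\ge0$.
By~\eqref{eq:promise} and~\eqref{eq:width}, $\Delta_{S_t}\le\zeta_H+W_t\le\zeta_H+\Delta_{S_t}/2$.
This gives the first claim.

Suppose that $BQ_H\le\theta_H$.
All rounds in $U_t$ are covered, so $\sum_{s\in U_t}\delta_s\le G_H\le\theta_H$ by Lemma~\ref{lem:covered}.
Using $A_t>2\theta_H$ and~\eqref{eq:auditerr},
\[
|U_t|\,r_{S_t}(\vv_t)=A_t+\sum_{s\in U_t}r_{S_s}(\hat\vmu_t)
>\theta_H+\sum_{s\in U_t}r_{S_s}(\vmu)\ge|U_t|\,\alpha\,\opt_{\vmu}.
\]
Hence $U_t\ne\emptyset$ and $r_{S_t}(\vv_t)>\alpha\,\opt_{\vmu}$.
Then~\eqref{eq:width} gives $\delta_t<W_t$, a contradiction.
\end{proof}

An epoch has $H/2$ rounds.
So in an easy epoch, the expected regret from uncovered rounds, on the event that the epoch is nice, is at most
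\[
J_H=H\,\E\big[\zeta_H\,\I\{2\zeta_H\ge\dmin\}\,\I\{BQ_H>\theta_H\}\big].
\]

\begin{lemma}\label{lem:J}
For $T\ge2$,
\[
\sum_{H\le2T}J_H\le CBK+\frac{CB^2k\Kb\ln T}{\dmin}.
\]
If $\dmin>0$, then also $\sum_HJ_H<\infty$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and Lemma~\ref{lem:audit}, $J_H\le e^{-\Lambda_H}b_H$, where
\[
b_H=He^{-m/K}\big\|\zeta_H\I\{2\zeta_H\ge\dmin\}\big\|_{L^2}.
\]
Put $n_H=\Kb H/K$.
Lemma~\ref{lem:under} and $e^{-m/K}\le\sqrt{K/m}$ give
\begin{equation}\label{eq:b1}
b_H\le CBK\sqrt{n_H}.
\end{equation}
If $\dmin>0$, we also have $\zeta_H\I\{2\zeta_H\ge\dmin\}\le4\zeta_H^3/\dmin^2$.
Lemma~\ref{lem:under}, $e^{-m/K}\le K/m$ and $H\gamma_H^2=B^2m\Kb$ then give
\begin{equation}\label{eq:b2}
\sum_Hb_H\le\frac{CB^2K\Kb}{\dmin}\sum_H\min\Big\{\frac{\dmin}{\gamma_H},\frac{\gamma_H}{\dmin}\Big\}\le\frac{CB^2K\Kb}{\dmin},
\end{equation}
because $\gamma_H$ is a geometric sequence with ratio $1/\sqrt2$.
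This proves the second claim.

By~\eqref{eq:theta}, $e^{-\Lambda_H}\le\min\{1,1/n_H\}+k\ln(2T)/K$ for $H\le2T$.
Use~\eqref{eq:b1} with the first term and, if $k>0$, use~\eqref{eq:b2} with the second.
Since $\sum_H\min\{\sqrt{n_H},1/\sqrt{n_H}\}\le C$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
Split the rounds $t\le T$ into four groups.
\begin{enumerate}
\item \emph{Rounds of hard epochs.}
Let $H^*\le2T$ be the largest hard epoch, if there is one.
By Lemmas~\ref{lem:epoch} and~\ref{lem:sum}, these rounds contribute at most $C\theta_{H^*}+\dmax\le CG_{H^*}+\dmax$.
\item \emph{Covered rounds of easy epochs.}
These contribute at most $G_{2T}$ by Lemma~\ref{lem:covered}.
\item \emph{Uncovered rounds of easy epochs that are not nice.}
By Lemma~\ref{lem:nice}, these contribute at most $\dmax\sum_H\min\{H,5m/H\}\le C\sqrt m\,\dmax$.
\item \emph{Uncovered rounds of easy, nice epochs.}
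These contribute at most $\sum_{H\le2T}J_H$.
\end{enumerate}
Adding the four bounds and applying Lemma~\ref{lem:J} gives~\eqref{eq:dep}.

For~\eqref{eq:deparm}, we may assume every $\dmin^i$ is positive.
Let $g_i=\Kb/\dmin^i$ when $\dmin^i<\infty$, and let $g_i>0$ be arbitrarily small otherwise.
If $\Delta_S>0$, then $\dmin^i\le\Delta_S$ for each $i\in\tilde S$, so $\sum_ip_i^S/g_i\le\Delta_S$.
Hence $\Gamma\le\Kb\sum_i1/\dmin^i$.
The same $S$ also gives $\sum_i1/\dmin^i\ge|\tilde S|/\Delta_S\ge k/\Delta_S$.
Taking the supremum over $S$ yields $k/\dmin\le\sum_i1/\dmin^i$, and~\eqref{eq:deparm} follows.

Finally, let $\dmin>0$, so that $\Gamma<\infty$.
Only finitely many epochs are hard, since $\theta_H\ge13B\sqrt{m\Kb H}$.
Thus the bounds for groups 1, 3 and 4 stay bounded as $T\to\infty$.
Group 2 contributes at most $432B^2\Gamma\ln(2T)$, which gives the asymptotic claim.
\end{proof}

\section{Lower Bound Proof (Theorem~\ref{thm:lower})}

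\subsection{The Instance}

Put $q=\Kb/K$, $n=qT\ge m^3$ and $L=\lfloor m/K\rfloor$.
Choose $L$ disjoint blocks of $K$ arms each.
All laws on $[0,1]^m$ are allowed as environments.
In this section $S_0,\dots,S_L$ denote the available actions:
\begin{itemize}
\item For $j\ge1$, action $S_j$ triggers all of block $j$ with probability $q$, and nothing otherwise. Its reward is $B\sum_{i\in\tau}X_i$.
\item Action $S_0$ triggers the first $k$ arms of block $1$ with probability $q$, and nothing otherwise. Its reward is the constant $B\Kb/2$.
\end{itemize}
Triggering is independent of $X$.
For $j\ge1$, $r_{S_j}(\vmu)$ is $Bq$ times the sum of the means in block $j$.
So Conditions~\ref{cond:mono} and~\ref{cond:tpm}, the bounds~\eqref{eq:sizes} and $|\tilde S|\ge k$ all hold.
Rewards are functions of the feedback, so they reveal nothing more.

As in~\cite{KWAS15}, we use environments in which all arms of a block equal one Bernoulli variable.
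Its mean will be $\frac12\pm\eps$ with $0<\eps\le\frac14$.
The block's action is then better or worse than $S_0$ by $\Delta=B\Kb\eps$.
The Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}\big(\tfrac12-\eps,\tfrac12+\eps\big)=2\eps\ln\frac{1+2\eps}{1-2\eps}\le16\eps^2.
\end{equation}

The following change of measure is standard; see~\cite{GMS16}.

\begin{lemma}\label{lem:two}
Suppose that every action other than $S_0$ has gap $\Delta$ under $D^-$, and that $S_0$ has gap $\Delta$ under $D^+$.
Let $\mathbb P^\pm$ be the laws of the $T$-round history, and suppose $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le x$.
Then
\[
\Reg_{D^-}(T)\ge T\Delta/4\qquad\text{or}\qquad\Reg_{D^+}(T)\ge e^{-2x}T\Delta/8.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $S_0$ is played at least $T/2$ times.
If $\mathbb P^-(\mathcal E)\le\frac12$, the first inequality holds.
Otherwise, data processing gives
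\[
x\ge\mathrm{kl}\big(\mathbb P^-(\mathcal E),\mathbb P^+(\mathcal E)\big)\ge\tfrac12\ln\frac1{\mathbb P^+(\mathcal E)}-\ln2.
\]
So $\mathbb P^+(\mathcal E)\ge e^{-2x}/4$, and the second inequality holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the term $\sqrt{m\Kb T}$.}
This step holds for every algorithm.
Let $L'=\max\{1,L-1\}$, so that $m/(3K)\le L'\le n$.
Set $\eps=\frac14\sqrt{L'/n}$.
Under $D^-$, the blocks are independent and have mean $\frac12-\eps$.

There is a block $j$ such that, under $D^-$, the actions that can trigger it are played at most $T/L'$ times in expectation.
If $L=1$ take $j=1$; otherwise average over $j=2,\dots,L$.
Obtain $D^+$ by raising the mean of block $j$ to $\frac12+\eps$.
By the chain rule and~\eqref{eq:kl},
\[
\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le16\eps^2qT/L'=1.
\]
Since $T\Delta=\frac14B\sqrt{L'K\Kb T}$, Lemma~\ref{lem:two} gives an environment with
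\begin{equation}\label{eq:lb1}
\Reg(T)\ge cB\sqrt{m\Kb T}.
\end{equation}

\paragraph{Step 2: the term $\sqrt{K\Kb T\Lambda_T}$.}
Write $\Lambda=\Lambda_T$.
If $\Lambda\le12\ln(192A)$, then $m+K\Lambda\le Cm(1+\ln A)$, and~\eqref{eq:lb1} proves the theorem.
So assume $\Lambda>12\ln(192A)$.
Put $x=\Lambda/24\in[1,n]$ and $\eps=\frac14\sqrt{x/n}$.
Then
\[
T\Delta=\tfrac14B\sqrt{K\Kb Tx}=\tfrac14BK\sqrt{nx}.
\]

Under $D^\pm$, let all $m$ arms equal a single Bernoulli variable with mean $\frac12\pm\eps$.
Each round reveals this variable with probability at most $q$.
Hence $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le16\eps^2n=x$.

Under $D^+$ the actions $S_1,\dots,S_L$ are all optimal.
So $\dmax=\Delta$, exactly $k$ arms have $\dmin^i=\Delta$, and the others have $\dmin^i=\infty$.
Dividing~\eqref{eq:keep} by $T\Delta$ gives
\[
\frac{\Reg_{D^+}(T)}{T\Delta}\le A\Big(\frac{16k\ln T}{Kx}+\frac{m(1+\ln(1/\eps))}{T}+\frac{4m}{K\sqrt{nx}}\Big).
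\]
We have $1+\ln(1/\eps)\le1/\eps\le4\sqrt n$, $T\ge n$ and $m\le n^{1/3}$.
So each of the last two terms in the parentheses is at most $4n^{-1/6}$.
Since $\Lambda>0$, its definition gives $e^{-\Lambda}=\max\{1/n,\ k\ln T/K\}$.
Therefore
\[
\frac{\Reg_{D^+}(T)}{T\Delta}\le24Ae^{-\Lambda/6}<\frac{e^{-\Lambda/12}}8=\frac{e^{-2x}}8,
\]
where the strict inequality is our assumption on $\Lambda$.

The second alternative of Lemma~\ref{lem:two} is thus excluded, and
\[
\Reg_{D^-}(T)\ge T\Delta/4\ge cB\sqrt{K\Kb T\Lambda}.
\]
The larger of this bound and~\eqref{eq:lb1} is at least $cB\sqrt{\Kb T(m+K\Lambda)}$, which proves the theorem. \qed

\end{document}
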